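# Growing Penalties for Nonsmooth Multi-Block ADMM: A Spectral Criterion from the Continuous Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method of multipliers (ADMM) can diverge with three or more blocks. We determine the constraint matrices for which a growing penalty prevents this on Lipschitz convex objectives. The answer depends on one number $\sigma$, the spectral radius of the multiplier iteration for the zero objective. If $\sigma<1$ and the solution set is nonempty and bounded, the penalties $\rho_k=\rho_1\sqrt k$ keep the multipliers bounded, and the last iterate has objective error and constraint violation $O(k^{-1/2})$. This holds for any number of blocks, without smoothness or strong convexity. If $\sigma\ge1$, then already for the zero objective there are starting points from which no penalty sequence, adaptive or not, approaches feasibility with bounded multipliers. The positive result comes from the large-penalty limit of ADMM, a differential inclusion with a nonsymmetric matrix. We prove that, in finite dimension, the errors of an inexact implicit discretization of such an inclusion do not accumulate. The constants depend on the matrices and are not explicit.

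## 1. Introduction

We study the separable convex program
$$\min_{x\in\mathbb R^n}\ f(x)=\sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad Ax=\sum_{i=1}^mA_ix_i=b.\tag{1}$$
Let $\mathcal L_\rho(x,y)=f(x)+\langle y,Ax-b\rangle+\frac\rho2\|Ax-b\|^2$. Given penalties $\rho_k>0$ and a starting point $(x^0,y^0)$, multi-block ADMM updates the blocks $i=1,\dots,m$ in turn and then the multiplier:
$$\begin{aligned}x_i^k&=\operatorname*{argmin}_{x_i}\Big\{\mathcal L_{\rho_k}(x_{<i}^k,x_i,x_{>i}^{k-1},y^{k-1})+\frac{\rho_k}2\|x_i-x_i^{k-1}\|_{Q_i}^2\Big\},\\ y^k&=y^{k-1}+\rho_k(Ax^k-b).\end{aligned}\tag{2}$$
Our main interest is the unmodified method, $Q_i=0$. The choice $Q_i=c_iI-A_i^\top A_i\succeq0$ gives linearized ADMM.

For two blocks, Yuan et al. (2019) modeled nonsmooth ADMM variants with a large penalty by differential inclusions, and proved convergence rates for the inclusions. Their limit also makes sense for many blocks, and it still decreases the objective at rate $O(1/t)$. Yet the algorithm itself can diverge with three blocks (Chen et al., 2016). We ask when the discrete method inherits the convergence of its continuous limit, and at what rate.

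### 1.1. Related Work

**Multi-block ADMM.** The unmodified method converges under strong convexity of enough blocks (Han & Yuan, 2012; Tao & Yuan, 2018). It also converges, for a large penalty, when the last block is smooth and has identity coefficient (Hong et al., 2016; Lin et al., 2016). The identity coefficient alone is not sufficient (Xu & Wang, 2026).

Guarantees for general nonsmooth problems change the problem or the algorithm. Lin et al. (2016) obtain $O(\epsilon^{-2})$ complexity for averaged iterates on a regularized problem. Other approaches add a correction step (He et al., 2012), damp the multiplier update (Hong & Luo, 2017), or combine a growing penalty with smoothing (Yuan, 2024). Some modified methods have faster rates than ours.

The closest precedent for our penalty rule is Lin et al. (2010). They prove convergence for two-block robust PCA when $\rho_k$ is nondecreasing and $\sum1/\rho_k=\infty$.

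**Continuous limits.** Following Su et al. (2016), França et al. (2018) derived differential equations for smooth ADMM, and Yuan et al. (2019) treated the nonsmooth case. Their energy functionals rely on a symmetric matrix in front of the velocity. The theory of Benaïm et al. (2005) transfers qualitative behavior from an inclusion to bounded discretizations, but gives no rates.

**Last iterates.** In high dimension, the last iterate of the constant-step subgradient method loses a logarithmic factor (Zamani & Glineur, 2023). Koren & Segal (2020) asked what happens in fixed dimension. We recall that Beretta et al. (2026) remove the factor there, although we could not consult that paper. We therefore claim no novelty for the symmetric case of Theorem 5, or for the count of pairwise obtuse vectors in its proof.

### 1.2. Contributions

- We show that an implicit discretization of a convex subgradient flow with a nonsymmetric positive definite matrix, using $\varepsilon$-subgradients, satisfies the continuous-time bound up to a constant factor and an additive $O(\varepsilon)$. The constants depend on the matrix but not on the number of steps (Theorem 5).
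- For convex problems with a bounded solution set and a Lagrange multiplier, we deduce that ADMM with $\rho_k=\rho_1\sqrt k$ has rate $O(k^{-1/2})$ whenever its multipliers stay bounded (Theorem 6).
- We prove that feasibility with bounded multipliers is attainable for all Lipschitz objectives and all starting points exactly when ADMM solves the linear system $Ax=b$ (Theorem 7). We also give a five-variable problem and a starting point on which every penalty sequence fails (Example 10).

### 1.3. Notation and Assumptions

Write $r^k=Ax^k-b$. The notation $g\in\partial_\varepsilon\Phi(x)$ means that $\Phi(x)$ is finite and $\Phi(z)\ge\Phi(x)+\langle g,z-x\rangle-\varepsilon$ for all $z$. The first assumption holds throughout. The second is invoked where needed.

**Assumption 1.** Each $f_i$ is closed, proper and convex. The matrix $A$ has full row rank, $Q_i\succeq0$, and $A_i^\top A_i+Q_i\succ0$.

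**Assumption 2.** Problem (1) has a finite value $f^*$ and a nonempty bounded solution set $X^*$. There is $y^*$ with $f(x)+\langle y^*,Ax-b\rangle\ge f^*$ for all $x$.

The multiplier $y^*$ exists automatically when $f$ is real-valued.

Define the block lower triangular matrix $M$ and the matrix $T$ by
$$M_{ij}=A_i^\top A_j\ \ (j<i),\qquad M_{ii}=A_i^\top A_i+Q_i,\qquad T=I-AM^{-1}A^\top .$$
The matrix $D=M+M^\top-A^\top A=\operatorname{diag}(A_i^\top A_i+2Q_i)$ is positive definite. Hence, for some $\mu>0$,
$$\langle Mv,v\rangle\ge\mu\|v\|^2\quad\text{for all }v.\tag{3}$$
Also $\|Ty\|^2=\|y\|^2-\|M^{-1}A^\top y\|_D^2$, so $\|T\|<1$.

**Definition 3.** The *stability index* is
$$\sigma=\max\{|\zeta|:\ \zeta^2-2\lambda\zeta+\lambda=0\text{ for some eigenvalue }\lambda\text{ of }T\}.$$
A penalty sequence is *admissible* if $\rho_k\to\infty$, $\rho_{k+1}/\rho_k\to1$ and $\sum1/\rho_k=\infty$.

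The index does not involve $f$, $b$ or the penalties. We have $\sigma<1$ if the spectral radius of $T$ is below $1/3$, or if all its eigenvalues lie in $[0,1)$. For the unmodified method, $T$ is the product of the orthogonal projections onto the spaces $\ker A_i^\top$. The second condition therefore always holds for two blocks.

## 2. Continuous Limit of Multi-Block ADMM

### 2.1. The Differential Inclusion

Let $F$ equal $f$ on $\{Ax=b\}$ and $+\infty$ elsewhere.

**Theorem 4.** Suppose that $\sigma<1$ and $f$ is Lipschitz. Fix a starting point with $Ax^0=b$. For a constant penalty $\rho$, let $X_\rho$ be the piecewise linear curve with $X_\rho(k/\rho)=x^k$. Every sequence $\rho\to\infty$ has a subsequence along which $X_\rho$ converges locally uniformly to a Lipschitz solution of
$$0\in\partial F(X(t))+M\dot X(t),\qquad X(0)=x^0.\tag{4}$$
Under Assumption 2, $R=\sup_t\operatorname{dist}(X(t),X^*)$ is finite and $f(X(t))-f^*\le\|M\|^2R^2/(\mu t)$.

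For the two-block constraint $A_1x_1-x_2=0$ with $Q_i=0$, (4) reduces to the inclusion with matrix $A_1^\top A_1$ found by Yuan et al. (2019). With three or more blocks, $M$ is in general nonsymmetric even on $\ker A$.

### 2.2. Stability under Discretization

If the multipliers are bounded, (2) is an implicit Euler scheme for an exact penalty function, with step $1/\rho_k$ and subgradient error $O(1/\rho_k)$; see Lemma 12. Adding these errors over the $\rho t$ steps needed to reach time $t$ gives $O(t)$, however large $\rho$ is.

For symmetric $M$, one avoids this sum by tracking the squared distance to a solution. For nonsymmetric $M$, that computation leaves an uncontrolled term, the signed area swept by the iterates. The next theorem overcomes this difficulty.

**Theorem 5.** For every matrix $M$ satisfying (3) there is a constant $C$ with the following property. Let $\Phi$ be closed, proper and convex, let $\varepsilon>0$ and $\gamma_k>0$, and suppose that
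$$-M\,\frac{x^k-x^{k-1}}{\gamma_k}\in\partial_\varepsilon\Phi(x^k),\qquad k=1,\dots,N.$$

(a) We have $\Phi(x^N)\le\Phi(x^0)+C\varepsilon$.

(b) If $\Phi$ attains its minimum and $\operatorname{dist}(x^k,\operatorname{argmin}\Phi)\le R$ for $0\le k\le N$, then
$$\Phi(x^N)-\min\Phi\le C\Big(\frac{R^2}{\gamma_1+\dots+\gamma_N}+\varepsilon\Big).$$

The constant is independent of $\Phi$, $N$ and the steps. The main ingredient is a geometric inequality between a curve and its convex hull (Lemma 13).

## 3. Convergence of Multi-Block ADMM

### 3.1. Main Results

**Theorem 6.** Suppose that Assumption 2 holds, the penalties are admissible, and $(y^k)$ is bounded. Then $f(x^k)\to f^*$ and $\operatorname{dist}(x^k,X^*)\to0$. If $\rho_k=\rho_1\sqrt k$, then
$$|f(x^k)-f^*|+\|Ax^k-b\|=O(k^{-1/2}).\tag{5}$$
The sequence $(y^k)$ is automatically bounded if $Q_m=0$, $A_m$ is invertible and $f_m$ is Lipschitz.

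The last sentence covers composite problems $\sum_{i<m}f_i(x_i)+g(\sum_{i<m}A_ix_i)$ with a Lipschitz loss $g$. The other blocks may contain constraints. For general matrices we have the following characterization.

**Theorem 7.** The following are equivalent.

(i) $\sigma<1$.

(ii) For $f=0$ and a constant penalty, $Ax^k\to b$ from every starting point.

(iii) For $f=0$, every starting point admits some positive penalty sequence for which $(y^k)$ is bounded and $Ax^k\to b$.

(iv) For every Lipschitz $f$, every admissible penalty sequence and every starting point, $(y^k)$ is bounded and $Ax^k\to b$. If Assumption 2 also holds, so do the conclusions of Theorem 6.

Global Lipschitz continuity can be traded for a large initial penalty.

**Corollary 8.** Suppose that $\sigma<1$, $f$ is real-valued and Assumption 2 holds. For each starting point there is $\bar\rho$ such that (5) holds whenever $\rho_k=\rho_1\sqrt k$ with $\rho_1\ge\bar\rho$.

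### 3.2. Unstable Matrices

When $\sigma>1$, the failure extends to every Lipschitz objective.

**Theorem 9.** Suppose that $\sigma>1$ and $f$ is Lipschitz. Fix $\sigma'\in(1,\sigma)$ and $\underline\rho>0$. There is a nonempty open set of starting points from which, for every sequence $\rho_k\ge\underline\rho$:

(a) $\|y^k\|\,\|Ax^k-b\|\ge c(\sigma')^{2k}$, with $c>0$ independent of the penalties;

(b) either $Ax^k-b$ is unbounded, or $\sum1/\rho_k<\infty$.

For $f=0$, the restriction $\rho_k\ge\underline\rho$ is unnecessary. If $\ker A\ne\{0\}$ and Assumption 2 holds, no single penalty sequence bounded away from zero gives $\operatorname{dist}(x^k,X^*)\to0$ from all starting points.

**Example 10.** We append two variables to the example of Chen et al. (2016):
$$\min\ \tfrac12s^2\quad\text{subject to}\quad\begin{pmatrix}1&1&1\\1&1&2\\1&2&2\end{pmatrix}u=0,\qquad s-t=0.$$
Use the blocks $(u_1,s)$, $(u_2,t)$ and $u_3$, with $Q_i=0$. The unique solution is zero, and the iteration decouples into a $u$-part and an $(s,t)$-part.

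For the $u$-part, $T$ has eigenvalues $0$ and $(301\pm\mathrm i\sqrt{119})/324$. This gives $\sigma\approx1.0278$, the value found by Chen et al. Start that part as in Theorem 9 with $f=0$. Start the other at $s=t=1$ with zero multiplier, so that $s^k=t^k=\prod_{j\le k}(1+1/\rho_j)^{-1}$.

By Theorem 9(b), either $u^k$ is unbounded or $s^k$ has a positive limit. Thus no positive penalty sequence makes the primal iterates converge to the solution, even one chosen with full knowledge of the problem.

### 3.3. Constant Penalty

Let $e_N=|f(x^N)-f^*|+L\|Ax^N-b\|$.

**Theorem 11.** (a) Suppose that $\sigma<1$, $f$ is $L$-Lipschitz and Assumption 2 holds. Let $\rho_k\equiv\rho$, $Ax^0=b$, $\|y^0\|\le L$, and $\operatorname{dist}(x^k,X^*)\le R$ for $0\le k\le N$. Then, with $C$ depending only on $A$ and $M$,
$$e_N\le C\Big(\frac{\rho R^2}N+\frac{L^2}\rho\Big).$$

(b) Let $m=3$, $A_i=I_4$, $Q_i=0$ and $b=0$, so that $\sigma=0$. For all $L,R,\rho>0$ and $N\ge1$, some instance satisfying the hypotheses of (a) has
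$$e_N\ge c\min\Big\{LR,\ \frac{\rho R^2}N+\frac{L^2}\rho\Big\},$$
where $c>0$ is an absolute constant.

The first term in (a) is the continuous-time rate at $t=N/\rho$, and the second is the cost of discretization. By (b), tuning a constant penalty cannot improve the worst-case order $N^{-1/2}$.

## 4. Conclusions

For Lipschitz convex problems with a nonempty bounded solution set, instability on the linear system $Ax=b$ is the only obstruction to multi-block ADMM with a slowly growing penalty. When $\sigma<1$, the last iterate attains the rate $O(k^{-1/2})$ for any number of blocks.

Three questions remain open here. The constant in Theorem 5 comes from compactness and may grow very quickly with the dimension. We prove convergence to the solution set, but not to a single point. Our lower bound on the rate covers only constant penalties.

## References

Benaïm, M., Hofbauer, J., and Sorin, S. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.

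Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. Sharp dimension dependence for the last iterate of the subgradient method. Preprint, 2026 (cited from memory).

Chen, C., He, B., Ye, Y., and Yuan, X. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 2016.

França, G., Robinson, D. P., and Vidal, R. ADMM and accelerated ADMM as continuous dynamical systems. *ICML*, 2018.

Han, D. and Yuan, X. A note on the alternating direction method of multipliers. *J. Optim. Theory Appl.*, 2012.

He, B., Tao, M., and Yuan, X. Alternating direction method with Gaussian back substitution for separable convex programming. *SIAM J. Optim.*, 2012.

Hong, M. and Luo, Z.-Q. On the linear convergence of the alternating direction method of multipliers. *Math. Program.*, 2017.

Hong, M., Luo, Z.-Q., and Razaviyayn, M. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 2016.

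Koren, T. and Segal, S. Open problem: Tight convergence of SGD in constant dimension. *COLT*, 2020.

Lin, T., Ma, S., and Zhang, S. Iteration complexity analysis of multi-block ADMM for a family of convex minimization without strong convexity. *J. Sci. Comput.*, 2016.

Lin, Z., Chen, M., and Ma, Y. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055, 2010.

Smirnov, S. K. Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows. *St. Petersburg Math. J.*, 1994.

Su, W., Boyd, S., and Candès, E. J. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *JMLR*, 2016.

Tao, M. and Yuan, X. Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization. *Adv. Comput. Math.*, 2018.

Xu, K. and Wang, X. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396, 2026.

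Yuan, G. ADMM for nonconvex optimization under minimal continuity assumption. arXiv:2405.03233, 2024.

Yuan, H., Zhou, Y., Li, C. J., and Sun, Q. Differential inclusions for modeling nonsmooth ADMM variants: A continuous limit theory. *ICML*, 2019.

Zamani, M. and Glineur, F. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## A. Preliminaries

### A.1. The Iteration in Matrix Form

Put $\tilde y^k=y^{k-1}+\rho_kr^{k-1}$. The subproblems in (2) are strongly convex, and their optimality conditions give $p^k\in\partial f(x^k)$ with
$$p^k+A^\top\tilde y^k+\rho_kM(x^k-x^{k-1})=0.\tag{6}$$
Since $y^k=\tilde y^k+\rho_kA(x^k-x^{k-1})$, it follows that
$$y^k=T\tilde y^k-AM^{-1}p^k.\tag{7}$$
Set $y^{-1}=y^0-\rho_1r^0$, $\theta_1=1$, and $\theta_k=\rho_k/\rho_{k-1}$ for $k\ge2$. Then
$$\tilde y^k=y^{k-1}+\theta_k(y^{k-1}-y^{k-2}).\tag{8}$$

**Lemma 12.** (a) Let $\Phi_Y(x)=f(x)+Y\|Ax-b\|$. If $y^{k-1}$, $y^k$ and $\tilde y^k$ have norm at most $Y$, then $\|r^k\|\le2Y/\rho_k$ and
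$$-\rho_kM(x^k-x^{k-1})\in\partial_{4Y^2/\rho_k}\Phi_Y(x^k).$$

(b) Suppose that $\sigma<1$, $f$ is $L$-Lipschitz and $\theta_k\to1$. There are $q<1$ and $C$, depending only on $A$, $M$ and $(\theta_k)$, such that
$$\|y^k\|+\|\tilde y^k\|\le C\big(q^k(\|y^0\|+\rho_1\|r^0\|)+L\big).$$

*Proof.* (a) The residual bound follows from $\rho_kr^k=y^k-y^{k-1}$. For any $z$,
$$Y\|Az-b\|\ge\langle\tilde y^k,Az-b\rangle\ge Y\|r^k\|+\langle A^\top\tilde y^k,z-x^k\rangle-2Y\|r^k\|.$$
Add the subgradient inequality for $p^k$ and use (6).

(b) By (7) and (8), the pair $(y^k,y^{k-1})$ obeys a linear recursion with forcing at most $\|AM^{-1}\|L$ and matrix
$$\begin{pmatrix}(1+\theta_k)T&-\theta_kT\\I&0\end{pmatrix}.$$
The limit of these matrices has characteristic polynomial $\det(\zeta^2I-2\zeta T+T)$, hence spectral radius $\sigma$. In a suitable operator norm, all but finitely many of them have norm at most some $q<1$. Summing a geometric series gives the bound. ∎

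### A.2. An Inequality for Curves

**Lemma 13.** Let $M\in\mathbb R^{n\times n}$ satisfy (3). There is $C_0$, depending only on $n$ and $\|M\|/\mu$, such that every polygonal curve $x(t)$ with convex hull $K$ satisfies
$$\int\max_{z\in K}\langle g,x-z\rangle\,dt\le C_0\int\max_{z\in K}\langle g,z-x\rangle\,dt,\qquad g=-M\dot x.\tag{9}$$

If the right integral were negligible, $g$ would be nearly an outer normal of $K$. A curve on the boundary of $K$ moves orthogonally to its normals, which conflicts with (3). The proof must also handle hulls that are thin in several directions at different scales.

*Proof.* Normalize $\mu=1$ and fix a bound $\Lambda$ on $\|M\|$. Both integrands are nonnegative. If the lemma fails, there is a sequence of matrices and curves for which the ratio of the right integral to the left one tends to zero. We omit the sequence index, pass to subsequences freely, and mark limits with a bar.

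*(i) Normalization.* Translate $K$ so that it contains the origin, and compress $M$ to its linear span. This preserves both integrals and the bounds on $M$. We may thus assume that $K$ has interior in $\mathbb R^d$, for a fixed $d\ge1$.

By John's theorem, after a translation and a rotation,
$$K=SK',\qquad S=\operatorname{diag}(s_1\ge\dots\ge s_d>0),\qquad B(0,1)\subset K'\subset B(0,d).$$
Put $u=S^{-1}x$, $h=Sg$ and $Z=\int\|h\|\,dt$. The left side of (9) is at most $2dZ$, so
$$\frac1Z\int\max_{z\in K'}\langle h,z-u\rangle\,dt\to0.\tag{10}$$
Some chord $\Delta=x(t_2)-x(t_1)$ has length at least $2s_1$. Therefore
$$4s_1^2\le\langle M\Delta,\Delta\rangle=-\int_{t_1}^{t_2}\langle h,S^{-1}\Delta\rangle\,dt\le2dZ.\tag{11}$$

*(ii) A limiting measure.* Let $G$ be the image of the vector measure $Z^{-1}h\,dt$ under $t\mapsto u(t)$. Its total variation is at most one. We may assume that $G\to\bar G$ weakly, $K'\to\bar K$ in Hausdorff distance, $M\to\bar M$, and all ratios $s_{j+1}/s_j$ converge. The measure $\bar G$ is supported on $\bar K$, and
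$$\int\chi(u)\langle z-u,d\bar G\rangle\le0\quad(z\in\bar K,\ \chi\ge0\text{ continuous}),\qquad\int\langle u,d\bar G\rangle\ge1.\tag{12}$$
Both statements follow from (10). For the second, use $\max_{z\in K'}\langle h,z-u\rangle\ge\|h\|-\langle h,u\rangle$.

Call $J$ a *cut* if $J=d$, or if $J<d$ and $s_{J+1}/s_J\to0$. Let $K_J$ be the projection of $\bar K$ onto the first $J$ coordinates. Let $G_J$ be the image, under this projection, of the first $J$ components of $\bar G$.

*(iii) A divergence bound at each cut.* Fix a cut $J$. Subscripts $\le$ and $>$ refer to coordinates up to $J$ and beyond $J$. Let $P$ be the inverse of the leading $J\times J$ block of $M$, and let $M'$ be the block to its right. Then $\|P\|\le1$, and $\langle\bar Pv,v\rangle>0$ for $v\ne0$. Define
$$\Theta=s_JS_\le^{-1},\qquad \pi u=u_\le+S_\le^{-1}PM'S_>u_>,$$
where the last term is absent if $J=d$. Its coefficient has norm at most $\Lambda s_{J+1}/s_J$, so $\pi$ converges to the coordinate projection.

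The first $J$ rows of $MS\dot u=-S^{-1}h$ give
$$\frac d{dt}\pi u=-s_J^{-2}\,\Theta P\Theta\,h_\le.$$
For $\psi\in C^1(\mathbb R^J)$, integrate $\frac d{dt}\psi(\pi u)$ and multiply by $s_J^2/Z$, which is at most $d/2$ by (11). In the limit,
$$\Big|\int\langle\nabla\psi,\bar\Theta\bar P\bar\Theta\,dG_J\rangle\Big|\le d\max_{K_J}|\psi|.\tag{13}$$

*(iv) Tangency.* Suppose that $(K_J,G_J)$ satisfies (12). We claim that $\bar\Theta G_J=0$. Tangency of fields satisfying a bound such as (13) is classical (compare Smirnov, 1994), and we give a direct argument.

Let $\nu=dG_J/d|G_J|$, and let $\mathcal N(u)$ be the normal cone of $K_J$ at $u$. Applying (12) to a countable dense set of points $z$ shows that $\nu(u)\in\mathcal N(u)$ for $|G_J|$-almost every $u$.

For $v\in\mathbb R^J$ and $\delta>0$, the function $\psi_\delta(u)=\operatorname{dist}^2(u+\delta v,K_J)/(2\delta)$ is $C^1$. Writing $\Pi$ for Euclidean projection, we have on $K_J$
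$$0\le\psi_\delta\le\tfrac\delta2\|v\|^2,\qquad\nabla\psi_\delta(u)=v-\Pi_{(K_J-u)/\delta}\,v,\qquad\|\nabla\psi_\delta\|\le\|v\|.$$
As $\delta\downarrow0$, the sets $(K_J-u)/\delta$ increase to a dense subset of the tangent cone. By Moreau's decomposition, $\nabla\psi_\delta(u)\to\Pi_{\mathcal N(u)}v$.

Use $\psi=\chi\psi_\delta$ in (13), with $\chi\in C^1$ arbitrary. Dominated convergence gives
$$\int\chi\,\langle\Pi_{\mathcal N(u)}v,\bar\Theta\bar P\bar\Theta\nu\rangle\,d|G_J|=0.$$
For almost every $u$, the inner product therefore vanishes for all rational $v$, and by continuity for all $v$. Taking $v=\nu(u)$ gives $\langle\bar P\bar\Theta\nu,\bar\Theta\nu\rangle=0$. This proves the claim.

*(v) Descent through the cuts.* Let $J'$ be the cut preceding $J$, or $0$ if there is none. The diagonal entries of $\bar\Theta$ with indices $J'+1,\dots,J$ are positive. By (iv), the corresponding components of $G_J$ vanish.

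If $J'>0$, then (12) passes to $(K_{J'},G_{J'})$: lift $z\in K_{J'}$ to $K_J$, and note that the vanishing components contribute to neither integral. Starting from $J=d$, we eventually reach $J'=0$. Then $G_J=0$, contradicting the second part of (12). ∎

## B. Proofs of the Theorems on the Continuous Limit

### B.1. Proof of Theorem 4

Since $r^0=0$, Lemma 12(b) bounds $y^k$ and $\tilde y^k$ uniformly in $k$ and $\rho$. By (6), the curves $X_\rho$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a curve $X$, and their derivatives converge weak-star. Lemma 12(a) gives $AX=b$ and, for feasible $z$,
$$f(z)\ge f(X_\rho)-\langle M\dot X_\rho,z-X_\rho\rangle-O(1/\rho).$$
Integrate over an arbitrary bounded interval, pass to the limit, and let $z$ range over a countable dense subset of the feasible set. This proves (4) almost everywhere.

For almost every $t$, the function $s\mapsto f(X(s))+\langle M\dot X(t),X(s)\rangle$ is differentiable and minimal at $s=t$. Hence $E=f(X)-f^*$ satisfies $\dot E\le-\mu\|\dot X\|^2$. Under Assumption 2 the sublevel sets of $F$ are bounded, so $R<\infty$. Convexity gives $E\le\|M\|R\|\dot X\|$. Thus $\dot E\le-\mu E^2/(\|M\|R)^2$, which integrates to the stated bound. ∎

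### B.2. Proof of Theorem 5

Write $\Phi_k=\Phi(x^k)$, $\tau_k=\gamma_1+\dots+\gamma_k$ and $g^k=-M(x^k-x^{k-1})/\gamma_k$. By (3), $\langle g^k,x^k-x^{k-1}\rangle\le0$. For $x\in[x^{k-1},x^k]$ and any $z$, we therefore have
$$\langle g^k,z-x\rangle\le\langle g^k,z-x^k\rangle\le\Phi(z)-\Phi_k+\varepsilon.\tag{14}$$
Taking $z=x=x^{k-1}$ gives $\Phi_k\le\Phi_{k-1}+\varepsilon$.

*(i) Averaging over a window.* For $l<k$ with $\Phi_l<\infty$, put
$$\Delta=x^k-x^l,\qquad\tau=\tau_k-\tau_l,\qquad H=\max_{l\le j\le k}\Phi_j-\min_{l\le j\le k}\Phi_j+\varepsilon.$$
With $C_1=1+C_0$, we claim that
$$\mu\|\Delta\|^2\le C_1H\tau,\qquad\Phi(z)\ge\Phi_k-C_1H+\frac1\tau\langle M\Delta,x^k-z\rangle\quad\text{for all }z.\tag{15}$$

Join $x^l,\dots,x^k$ by a polygon $x(t)$ that traverses the segment ending at $x^j$ in time $\gamma_j$. Then $\int g\,dt=-M\Delta$. By convexity and (14), $\langle g,z-x\rangle\le H$ for all $z$ in the convex hull of the polygon. Lemma 13 yields
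$$\int\langle g,x-x^k\rangle\,dt\le C_0H\tau.$$
Adding $\int\langle g,x^l-x\rangle\,dt\le H\tau$ gives $\langle M\Delta,\Delta\rangle\le C_1H\tau$, which proves the first claim. For arbitrary $z$, (14) gives $\int\langle g,z-x\rangle\,dt\le\tau(\Phi(z)-\Phi_k+H)$. Adding this instead proves the second.

*(ii) Proof of (a).* We may assume $\Phi_0<\infty$. Let $h_j=2\varepsilon(2C_1+1)^j$, and suppose that $\Phi_N-\Phi_0\ge h_J$. Truncating the sequence, we may assume that $\Phi_N$ is its largest value.

For $0\le j\le J$, let $l_j$ be the last index with $\Phi_{l_j}\le\Phi_N-h_j$, and put $\Delta_j=x^N-x^{l_j}\ne0$. A single step increases $\Phi$ by at most $\varepsilon$, so the window $[l_j,N]$ has $H\le h_j+2\varepsilon\le2h_j$. For $i>j$, apply (15) on that window with $z=x^{l_i}$:
$$\frac{\langle M\Delta_j,\Delta_i\rangle}{\tau_N-\tau_{l_j}}\le2C_1h_j-h_i<0.$$
The unit vectors $v_j=\Delta_j/\|\Delta_j\|$ thus satisfy
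$$\mu<\langle Mv_j,v_j-v_i\rangle\le\|M\|\,\|v_j-v_i\|.$$
They are pairwise $\mu/\|M\|$-separated, so a volume comparison gives $J+1\le(1+2\|M\|/\mu)^n$. This proves (a), with a constant that we call $C_2$. It applies equally to every subinterval of indices.

*(iii) Proof of (b).* Let $E_k=\Phi_k-\min\Phi$ and $1\le l<k$. In (15), take $z$ to be the minimizer nearest to $x^k$. With $C_3=C_1(1+\|M\|^2/(4\mu))$,
$$E_k\le C_1H+\frac{\|M\|\,\|\Delta\|R}\tau\le C_3H+\frac{R^2}\tau.$$
Part (a) gives $H\le E_l-E_k+(2C_2+1)\varepsilon$. Setting $\omega=C_3/(1+C_3)<1$, we obtain
$$E_k\le\omega E_l+(2C_2+1)\varepsilon+\frac{R^2}{\tau_k-\tau_l}.\tag{16}$$

Fix $\beta\in(0,1/2)$ with $\omega'=\omega/(1-2\beta)<1$. We prove $E_k\le C(\varepsilon+R^2/\tau_k)$ by induction on $k\ge1$. Let $l\ge0$ be the last index with $\tau_l\le(1-\beta)\tau_k$.

If $\tau_l\ge(1-2\beta)\tau_k$, then $l\ge1$, and (16) gives
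$$E_k\le\omega'C\Big(\varepsilon+\frac{R^2}{\tau_k}\Big)+(2C_2+1)\varepsilon+\frac{R^2}{\beta\tau_k}.$$
This closes the induction for $C$ large.

Otherwise $\gamma_{l+1}>\beta\tau_k$; this case includes $k=1$. Put $v=x^{l+1}-x^l$, and use (14) with the minimizer nearest to $x^l$:
$$E_{l+1}\le\varepsilon+\frac{\|M\|R\|v\|-\mu\|v\|^2}{\gamma_{l+1}}\le\varepsilon+\frac{\|M\|^2R^2}{4\mu\beta\tau_k}.$$
Part (a) gives $E_k\le E_{l+1}+C_2\varepsilon$, which again suffices. ∎

## C. Proofs of the Theorems on Multi-Block ADMM

### C.1. Proof of Theorem 6

By (8), $(\tilde y^k)$ is bounded. Choose $Y>\|y^*\|$ bounding both multiplier sequences. Then
$$\Phi_Y(x)\ge f^*+(Y-\|y^*\|)\|Ax-b\|.$$
Hence $\min\Phi_Y=f^*$ and $\operatorname{argmin}\Phi_Y=X^*$. Since $X^*$ is nonempty and bounded, every sublevel set of $\Phi_Y$ is compact.

By Lemma 12(a), Theorem 5 applies with $\gamma_k=1/\rho_k$. Part (a), started at $x^1$ with $\varepsilon=4Y^2\sup_k\gamma_k$, shows that $\Phi_Y(x^k)$ is bounded. Thus $R=\sup_k\operatorname{dist}(x^k,X^*)$ is finite. Part (b), started at $x^l$, gives
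$$0\le\Phi_Y(x^k)-f^*\le C\Big(\frac{R^2}{\sum_{l<j\le k}1/\rho_j}+\sup_{j>l}\frac{4Y^2}{\rho_j}\Big).\tag{17}$$
Let $k\to\infty$ and then $l\to\infty$. We obtain $\Phi_Y(x^k)\to f^*$, and compactness gives $\operatorname{dist}(x^k,X^*)\to0$. Since $\|r^k\|\le2Y/\rho_k$, also $f(x^k)\to f^*$. For $\rho_k=\rho_1\sqrt k$, take $l=\lfloor k/2\rfloor$ in (17) to get (5).

Finally, if $Q_m=0$, the last block of (6) reads $A_m^\top y^k=-p_m^k$. This bounds $y^k$ when $A_m$ is invertible and $f_m$ is Lipschitz. ∎

### C.2. Proof of Theorem 7

Assume (i). For Lipschitz $f$ and admissible penalties, Lemma 12 shows that $y^k$ is bounded and $r^k\to0$. Together with Theorem 6, this proves (iv), which implies (iii). For $f=0$ and a constant penalty, Lemma 12(b) gives $y^k\to0$, which proves (ii).

Now suppose $\sigma\ge1$. We construct a quadratic quantity that grows whatever penalty is used, in the spirit of Weyl's Wronskian argument for Sturm–Liouville equations.

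Let $\lambda$ be an eigenvalue of $T$ attaining $\sigma$. Then $0<|\lambda|<1$. Choose a unit vector $w$ with $w^*T=\lambda w^*$, and put
$$\eta_k=w^*y^k,\qquad\xi_k=w^*r^k,\qquad d_k=-w^*AM^{-1}p^k.$$
By (7) and the multiplier update,
$$\eta_k=\lambda(\eta_{k-1}+\rho_k\xi_{k-1})+d_k,\qquad\rho_k\xi_k=\eta_k-\eta_{k-1}.\tag{18}$$
Eliminating $\eta_{k-1}$ gives
$$\lambda\rho_k(\xi_k-\xi_{k-1})=(\lambda-1)\eta_k+d_k.\tag{19}$$

Let $\kappa^2=\lambda/(\lambda-1)$. The roots of $\zeta^2-2\lambda\zeta+\lambda$ are $\zeta_\pm=\lambda\pm\kappa(\lambda-1)$. Choose the sign of $\kappa$ so that $|\zeta_+|=\sigma$; then $|\zeta_-|=|\lambda|/\sigma<1$. For a fixed step $k$, define
$$U_\pm=\eta_{k-1}\pm\kappa\rho_k\xi_{k-1},\qquad U'_\pm=\eta_k\pm\kappa\rho_k\xi_k.$$
Equation (18) becomes
$$U'_\pm=\zeta_\pm U_\pm+(1\pm\kappa)d_k.\tag{20}$$
The quantity $W_k=\operatorname{Re}(\bar\eta_k\kappa\xi_k)$ contains no penalty, and
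$$4\rho_kW_{k-1}=|U_+|^2-|U_-|^2,\qquad4\rho_kW_k=|U'_+|^2-|U'_-|^2.\tag{21}$$
For $f=0$ we have $d_k=0$. Hence, for every $\rho_k>0$,
$$W_k\ge\sigma^2W_{k-1}.\tag{22}$$

We can make $W_0$ positive and as large as we wish. Indeed, $y^0$ and $r^0$ are arbitrary real vectors, because $A$ has full row rank. If $\lambda$ is not real, then $y\mapsto w^*y$ maps real vectors onto $\mathbb C$. If $\lambda$ is real, then $\sigma\ge1$ forces $\lambda<0$, so $\kappa$ is real and $w$ can be taken real.

From such a starting point, (22) gives $|\kappa|\,\|y^k\|\,\|r^k\|\ge W_0>0$ for every penalty sequence. This refutes (iii). For a constant penalty, $r^k\to0$ would imply $\eta_k\to0$ by (19), and hence $W_k\to0$. This refutes (ii). ∎

### C.3. Proof of Corollary 8

For $v\in\ker A$, (6) gives
$$\langle M(x^k-x^0),v\rangle=-\sum_{j\le k}\langle p^j,v\rangle/\rho_j.\tag{23}$$
By (3), the map $x\mapsto(Ax,\Pi_{\ker A}Mx)$ is injective, and hence bijective by dimension. Let $\bar x$ be the feasible point with $M(\bar x-x^0)\perp\ker A$. For any $L$-Lipschitz objective and $\rho_k=\rho_1\sqrt k$, (23) and Lemma 12(b) yield
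$$\|x^k-\bar x\|\le C\Big(\|r^k\|+\frac{Lk}{\rho_1}\Big)\le C'\Big(\|r^0\|+\frac{\|y^0\|+Lk}{\rho_1}\Big).\tag{24}$$
The constants do not depend on the objective or on $\rho_1$.

The set $\Omega=\{x:f(x)\le f(\bar x)+1,\ \|Ax-b\|\le1\}$ is compact, as in C.1. Choose an open ball $B$ centered at zero that contains $\Omega$ and the closed ball of radius $C'\|r^0\|+1$ about $\bar x$.

Replace each $f_i$ by its infimal convolution with a sufficiently large multiple of the norm. This gives a separable convex function $\hat f$ that is $L$-Lipschitz for some $L$ and equals $f$ on $\bar B$. The set defined like $\Omega$ with $\hat f$ is convex and meets $\bar B$ exactly in $\Omega\subset B$. It therefore equals $\Omega$.

Run (2) on $\hat f$. Put $l=\lceil\sqrt{\rho_1}\rceil$ and let $\rho_1\to\infty$. By (24), $x^k\in B$ for all $k\le l$ once $\rho_1$ is large.

Since $q^l\rho_1\to0$, Lemma 12(b) bounds $y^k$ and $\tilde y^k$, for $k\ge l-1$, by some $Y$ independent of $\rho_1$. Thus $\sup_{k\ge l}\|r^k\|\to0$, and $x^l\to\bar x$ by the first inequality in (24). Lemma 12(a) and Theorem 5(a) give, uniformly in $k\ge l$,
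$$\hat f(x^k)\le\hat f(x^l)+Y\|r^l\|+O(Y^2/\rho_1)=f(\bar x)+o(1).$$
So these iterates lie in $\Omega$ for large $\rho_1$.

All iterates then lie in $B$, where $\partial\hat f=\partial f$. They are therefore the iterates for $f$. Their multipliers are bounded, and Theorem 6 applies. ∎

### C.4. Proof of Theorem 9

Use the notation of C.2. Since $f$ is Lipschitz, $|(1\pm\kappa)d_k|\le d_*$ for a constant $d_*$. Choose $\delta\in(0,1)$ so small that $(\sigma-\delta)^2-2\delta-\delta^2\ge(\sigma')^2$. Consider the nonempty open set of starting points with
$$W_0>d_*^2/(4\delta^2\underline\rho).$$
If $W_{k-1}\ge W_0$, then (21) gives $|U_-|\le|U_+|$ and $d_*\le\delta|U_+|$. By (20),
$$|U'_+|^2-|U'_-|^2\ge(\sigma-\delta)^2|U_+|^2-(|U_-|+\delta|U_+|)^2\ge(\sigma')^2\big(|U_+|^2-|U_-|^2\big).$$
Induction gives $W_k\ge(\sigma')^{2k}W_0$, which proves (a). For $f=0$, (22) gives the same bound for all positive penalties.

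If $r^k$ is bounded, then $|\eta_k|$ grows at least geometrically. By (19), so does $\rho_k$. This proves (b).

Finally, suppose that one sequence bounded away from zero gives $\operatorname{dist}(x^k,X^*)\to0$ from every starting point. By (b), $\sum1/\rho_k<\infty$. Take $0\ne v\in\ker A$ and $x^0=tv$. By (23), with $L$ the Lipschitz constant of $f$,
$$\langle Mx^k,v\rangle\ge t\mu\|v\|^2-L\|v\|\sum_j1/\rho_j\quad\text{for all }k.$$
For large $t$, the iterates stay away from the bounded set $X^*$, a contradiction. ∎

### C.5. Proof of Theorem 11

(a) By Lemma 12(b), $y^k$ and $\tilde y^k$ are bounded by a constant times $L$. So is $y^*$, because $-A^\top y^*\in\partial f(x^*)$ for $x^*\in X^*$. We may therefore take $Y=CL$ in C.1. Use (17) with $l=0$, together with $\|r^N\|\le2Y/\rho$.

(b) We give one instance for each term.

*Slow progress.* Let $a=\min\{L/2,\rho R/(4N)\}$, $f_1=f_3=a\|\cdot\|$ and $f_2=0$. The unique solution is zero. Start at $x^0=(v,-v,0)$ with $\|v\|=R/2$, and $y^0=0$. Each step shortens $x_1$ by $a/\rho$ and preserves $x_2=-x_1$, $x_3=0$ and $y=0$. Hence $e_N\ge aR/4$.

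*Persistent oscillation.* Identify $\mathbb R^4$ with $\mathbb C^2$. For $s\in(0,1/2]$ and $j=1,2,3$, put $u_j=(\sqrt{1-s},\sqrt s\,e^{2\pi\mathrm ij/3})$, and let
$$\lambda=(u_3^*u_2)(u_2^*u_1)(u_1^*u_3)=(1-s+se^{-2\pi\mathrm i/3})^3.$$
Then $|\lambda|<1$. As $s\to0$, the roots of $\zeta^2-2\lambda\zeta+\lambda$ are
$$1\pm\sqrt{3s(e^{-2\pi\mathrm i/3}-1)}+O(s),$$
so one has modulus greater than one. At $s=1/2$ they are $1/4$ and $-1/2$. By continuity, we can fix $s$ such that $|\zeta_+|=1>|\zeta_-|$. Neither root equals one, since $\lambda\ne1$.

Take
$$f_j(x)=\tfrac L4\big(|u_j^*x|+(\|x\|-R)_+\big),\qquad x^0=0,\qquad y^0=\delta u_3.$$
The function $f$ is $L$-Lipschitz and coercive, and zero is a solution. Consider the linear recursion
$$q_0=\tilde y^k,\qquad q_j=u_ju_j^*q_{j-1},\qquad x_j^k=x_j^{k-1}+(q_j-q_{j-1})/\rho,\qquad y^k=q_3.$$
It preserves $u_j^*x_j^k=0$. As long as $\|q_j\|\le L/4$ and $\|x^k\|\le R$, we have $-q_j\in\partial f_j(x_j^k)$, so the recursion coincides with (2).

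Here $y^k=\eta_ku_3$, where $\eta_k=\lambda(2\eta_{k-1}-\eta_{k-2})$ and $\eta_{-1}=\eta_0=\delta$. Each $q_j$ is thus a fixed linear combination of $\delta\zeta_+^k$ and $\delta\zeta_-^k$. Summing geometric series gives $\|q_j\|\le C\delta$ and $\|x^k\|\le C\delta/\rho$. All requirements therefore hold for $\delta=c_1\min\{L,\rho R\}$, with a small absolute constant $c_1>0$. Finally, for every $N\ge1$,
$$\rho\|r^N\|=|\eta_N-\eta_{N-1}|=\delta\,|\lambda-1|\,\frac{|\zeta_+^N-\zeta_-^N|}{|\zeta_+-\zeta_-|}\ge c_2\delta.$$
Hence $e_N\ge c_1c_2\min\{L^2/\rho,LR\}$. The larger of the two lower bounds proves (b). ∎
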